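# At Every SNR, Orthogonal Signaling Achieves the Sum Capacity of the Symmetric Gaussian Interference Channel on an Interval of Weak Cross Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehanna, Marcos and Jindal observed that orthogonal signaling beats their Han-Kobayashi schemes when the INR is close to the square root of the SNR. We prove a matching converse on part of this region. For every SNR $P>0$ there is an interval of cross power gains on which the sum capacity of the two-user symmetric Gaussian interference channel is exactly $\log(1+2P)$. The interval begins at an explicit value $a^*(P)$, and $a^*(P)^2P\to e/2$ as $P\to\infty$. Its length is positive, but we do not compute it. We also find the sum capacity up to $o(1)$ when $P\to\infty$ and $a^2P\to\kappa\in(0,e]$. In this regime the best of their symmetric, asymmetric and orthogonal rates can be improved by up to $(\log_2e)/e\approx0.531$ bit, and by no more.

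## I. Introduction

The capacity of the two-user Gaussian interference channel is known for strong interference [1], [2]. For weak interference, the Han-Kobayashi (HK) scheme is within one bit per user of capacity [3]. Exact sum capacity results were obtained in [4]–[6] and recently extended by Tan and Jafar [7]. They show that treating interference as noise is optimal, and on the symmetric channel they require $a^3P^2\le1$, where $a$ is the cross power gain and $P$ is the SNR. Further upper bounds were proposed in [8]. Optimality of Gaussian HK coding cannot be assumed, since it fails for some unequal powers [9].

Mehanna, Marcos and Jindal [10] compared symmetric rate splitting, asymmetric rate splitting and orthogonal signaling. Orthogonal signaling was the best of the three in a strip around $\mathrm{INR}_{dB}/\mathrm{SNR}_{dB}=1/2$, and the time sharing schemes they tested added little. Costa and Nair [11] also found a time division phase among Gaussian schemes with power control. These are comparisons between achievable rates. At high SNR, the upper bound of [3] lies about one bit above the orthogonal sum rate in this strip.

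In this paper we determine how far these rates can be improved there. At every SNR, no code beats orthogonal signaling on a certain interval of cross gains. To our knowledge, no earlier converse shows that orthogonal signaling is exactly optimal for this channel with weak interference at arbitrarily high SNR. Elsewhere in the strip, time sharing gives a gain that does not vanish at high SNR, and we find its limit.

The converse allows the interference to depend on the desired codeword, provided that its conditional mean stays zero. The best such interference is log-concave, whatever the codebook. This lets us deform it into Gaussian noise while controlling the mutual information.

Several ingredients are borrowed. The correlated genie is that of [4]–[6]. Differentiating in an exponent follows Gross [12], and a different path between two channels is used in [7]. The gain from centering is in the spirit of [13], and entropic optimization over martingale kernels appears in [14]. One estimate adapts the transport proof of the logarithmic Sobolev inequality [15], using Fathi's Stein kernels [16].

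## II. Network Model

The channel is
$$y_1=x_1+\sqrt a\,e^{j\omega_1}x_2+z_1,\qquad y_2=\sqrt a\,e^{j\omega_2}x_1+x_2+z_2,$$
where $z_i\sim\mathcal CN(0,1)$, $0<a<1$, and the phases are fixed and arbitrary. User $i$ has average power at most $P_i$. The sum capacity for $P_1=P_2=P$ is denoted by $C(a,P)$. Rates are in nats unless stated otherwise.

We recall three rates from [10]. Orthogonal signaling achieves $R_{orth}=\ln(1+2P)$. Symmetric rate splitting achieves
$$R_{sym}=\begin{cases}2\ln\left(1+\frac{P}{1+aP}\right), & P\le\frac{1-a}{a^2},\\[4pt] 2\ln\frac{a(1+P+aP)}{1-a+a^2+a^3P}, & \frac{1-a}{a^2}<P\le\frac{1-a^3}{a^3(1+a)}.\end{cases}\tag{1}$$
The asymmetric rate is at most $\max_{0\le x\le P}\ln\frac{(1+x+aP)(1+aP)}{1+ax}$. This function is monotone in $x$, so
$$R_{asym}\le\max\{2\ln(1+aP),\ \ln(1+P+aP)\}.\tag{2}$$

We identify a block of $n/2$ complex symbols with $\mathbb R^n$, scaled so that the noise is standard Gaussian. The phases then act as orthogonal matrices. The codewords $X_1,X_2$ are independent and finitely supported, with $E|X_i|^2\le nP_i$. Subtracting their means only lowers the powers, so we take them centered.

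Throughout, $\gamma_Q$ is the $\mathcal N(0,QI)$ density, $\gamma=\gamma_1$, and $Z\sim\gamma$. For an input $X$, let $V_t=tX+\mathsf B_t$, where $\mathsf B$ is an independent Brownian motion, and let $I_X(t)=I(X;V_t)$. Finally,
$$\phi(x)=\frac{-\ln(1-x)}{x}=1+\frac x2+\frac{x^2}3+\cdots,$$
which is increasing and strictly convex on $[0,1)$.

## III. Bounds on the Sum Rate

### A. Orthogonal Signaling

For a finitely supported $X$, $0<\theta<1$ and $Q>0$, define
$$G(X;\theta,Q)=\sup_{P_{Y|X}:\,E[Y|X]=X}\Big\{\theta I(X;Y)-E\,D\big(P_{Y|X}\,\|\,\gamma_Q(\cdot-X)\big)\Big\}.\tag{3}$$
Let $G_t(X;\theta,Q)$ be the average of this quantity over the posterior laws of $X$ given $V_t$.

**Proposition 1.** For $0\le t<1$ and $z=1-t$,
$$I(X_1;Y_1)\le I_{X_1}(t)+\frac1\theta\Big[G_t(X_1;\theta,Q)+D\big(\sqrt aX_2+\sqrt zZ\,\|\,\gamma_{z^2Q}\big)\Big].\tag{4}$$

*Proof.* For $t>0$, give receiver 1 the signal $V=X_1+Z_1+\sqrt{1/t-1}\,Z'$, where $Z'\sim\gamma$ is independent. It carries the same information about $X_1$ as $V_t$. We have $Z_1=t(V-X_1)+\sqrt zZ''$, where $Z''\sim\gamma$ is independent of $(X_1,X_2,V)$. Hence
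$$(Y_1-tV)/z=X_1+N,$$
where $N$ is centered, is independent of $(X_1,V)$, and is a rotation of $(\sqrt aX_2+\sqrt zZ)/z$ in law. Therefore $I(X_1;Y_1)\le I_{X_1}(t)+I(X_1;X_1+N\mid V)$. Now apply (3) for each value of $V$. For $t=0$, apply (3) directly. ∎

Let $a^*(P)$ be the solution in $(0,1)$ of
$$\frac{(1+2aP)\ln(1+2aP)}{aP}=1+\frac{(1+2P)\ln(1+2P)}{2P}.\tag{5}$$
This equation reads $2\phi\big(\frac{2aP}{1+2aP}\big)=1+\phi\big(\frac{2P}{1+2P}\big)$, so the solution exists, is unique, and is continuous in $P$.

**Theorem 1.** There is a continuous function $\delta(P)>0$ on $(0,\infty)$ such that, whenever $a^*(P)\le a\le a^*(P)+\delta(P)$,
$$C(a,P)=\ln(1+2P).$$
For such $a$ and $P$, and for any powers $P_1,P_2$, every achievable rate pair satisfies
$$R_1+R_2\le\ln(1+2P)+\frac{P_1+P_2-2P}{1+2P}.\tag{6}$$

*Proof.* See Appendix A. ∎

Thus orthogonal signaling is optimal on a region of the $(a,P)$ plane that has nonempty interior and meets every SNR.

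### B. High SNR Results

Expanding (5) gives $a^*(P)\to1/2$ as $P\to0$. As $P\to\infty$, it gives $2\ln(1+2a^*P)=1+\ln(1+2P)+o(1)$, that is,
$$a^*(P)^2P\to e/2.\tag{7}$$

**Theorem 2.** If $P\to\infty$ and $a^2P\to\kappa\in(0,e]$, then
$$C(a,P)=\ln P+\frac{2\kappa}{e}-\ln\kappa+o(1).$$

*Proof.* Here $a\to0$, and the claim is $C=2\ln(1/a)+2\kappa/e+o(1)$. By continuity there is a $P^*$ with $a^*(P^*)=a$. Necessarily $P^*\to\infty$, so $a^2P^*\to e/2$ by (7). Applying (6) at the point $(a,P^*)$ gives
$$C(a,P)\le\ln(1+2P^*)+\frac{2(P-P^*)}{1+2P^*}=2\ln\frac1a+\frac{2\kappa}e+o(1).$$

For achievability, fix $0<f<\kappa/e$. For a fraction $f$ of the time, both users transmit with power $e/a^2$. By (1), they achieve the sum rate $2\ln(1/a)+2+o(1)$. For the remaining time they use power $a^{-3/2}$ and achieve $2\ln(1/a)+o(1)$. The average power is eventually below $P$. Let $f\uparrow\kappa/e$. ∎

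### C. The Gain from Time Sharing

In the regime of Theorem 2, (1) gives $R_{sym}-\ln P\to|\ln\kappa|$, and $R_{orth}-\ln P\to\ln2$. By (2), $R_{asym}$ does not exceed the larger of these in the limit. Hence
$$C-\max\{R_{sym},R_{asym},R_{orth}\}\ \to\ \frac{2\kappa}e-\ln\max\{1,2\kappa,\kappa^2\}.\tag{8}$$
For $0<\kappa\le e$ we conclude the following.

- Orthogonal signaling is asymptotically the best of the three schemes for $1/2\le\kappa\le2$. It is asymptotically optimal only at $\kappa=e/2$.
- The gap (8) vanishes only at $\kappa=e/2$ and $\kappa=e$.
- The largest gap is $1/e$ nats, or about $0.531$ bit, at $\kappa=1/2$. Time sharing between two symmetric Gaussian schemes closes it.

## IV. Numerical Results

The table lists the solution of (5) and the sum capacity at that point.

| $P$ (dB) | $a^*(P)$ | $a^*(P)^2P$ | $C$ (bits) |
|---|---|---|---|
| 0 | 0.402 | 0.16 | 1.585 |
| 10 | 0.230 | 0.53 | 4.392 |
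| 20 | 0.0963 | 0.93 | 7.651 |
| 30 | 0.0342 | 1.17 | 10.967 |
| 40 | 0.0113 | 1.28 | 14.288 |

At $20$ dB, orthogonal signaling was reported in [10] to be the best scheme without time sharing for $0.066\le a<0.145$. The value $a^*=0.0963$ lies in this range. There the bound $2\log_2(1+aP+P/(1+aP))$ of [3] equals $8.65$ bits, while the sum capacity is $7.65$ bits.

## V. Conclusions

We showed that (a) at every SNR, orthogonal signaling achieves the sum capacity on an interval of weak cross gains starting at $a^*(P)$; (b) when $P\to\infty$ and $a^2P\to\kappa\le e$, time sharing between two symmetric Gaussian schemes is asymptotically optimal; and (c) in that regime the three rates of [10] can be improved by exactly (8). The full set of parameters for which orthogonal signaling is optimal at finite SNR is not determined here.

## Appendix A: Proof of Theorem 1

We move $(\theta,Q,t)$ along a path on which the bound (4) can only increase. At the end of the path $\theta\to0$, and $G/\theta$ is bounded by the mutual information of a Gaussian channel. That term cancels against the divergence in the other user's bound.

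### 1) The optimal kernel

Rescale so that $Q=1$, and let $p_x>0$ be the probabilities of $X$. For affine functions $\ell_x(y)=c_x+\vartheta_x\cdot y$, put $\Sigma=\sum_xe^{\ell_x}$ and
$$\Psi=\frac1{1-\theta}\int\gamma\,\Sigma^{1-\theta}-\sum_xp_x\ell_x(x).$$
The second derivative of $\Psi$ in a direction $\dot\ell\ne0$ is at least $(1-\theta)\int\gamma\Sigma^{-\theta}\sum_xe^{\ell_x}\dot\ell_x^2>0$. Set $b_x=(1-\theta)c_x+(1-\theta)^2|\vartheta_x|^2/2$. Since $\Sigma^{1-\theta}\ge\sum_xp_xe^{(1-\theta)\ell_x}$,
$$\Psi\ge\sum_xp_x\Big[\frac{e^{b_x}-b_x}{1-\theta}+\frac{1-\theta}2|\vartheta_x|^2-\vartheta_x\cdot x\Big],$$
so $\Psi$ is coercive. It therefore has a unique minimizer, which depends smoothly on all the data. Stationarity says that
$$P_x=p_x^{-1}\gamma\,e^{\ell_x}\Sigma^{-\theta}\tag{9}$$
is a probability density with mean $x$. The output density is $q=\gamma\Sigma^{1-\theta}$. Since $\nabla^2\ln\Sigma$ is positive semidefinite and bounded, for some finite $L$,
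$$I\preceq-\nabla^2\ln P_x\preceq LI,\qquad-\nabla^2\ln q\preceq I.\tag{10}$$

For a density $\tilde q$, let $\psi_{\tilde q}(x)$ be the supremum of $\theta D(\mu\|\tilde q)-D(\mu\|\gamma(\cdot-x))$ over laws $\mu$ with mean $x$. Since $I(X;Y)\le E\,D(P_{Y|X}\|\tilde q)$,
$$G\le\sum_xp_x\psi_{\tilde q}(x).\tag{11}$$
For $\tilde q=q$, the objective equals $|x|^2/2-(1-\theta)D(\mu\|\gamma\Sigma^{-\theta})$. It is maximized by the exponential tilt of $\gamma\Sigma^{-\theta}$ with mean $x$, which is $P_x$. So (9) is optimal, and (11) is an equality at $q$. In particular, $G$ is smooth, and it is concave in $p$. Moreover,
$$\psi_q(x)=|x|^2/2-(1-\theta)\Lambda^*(x),\tag{12}$$
where $\Lambda^*$ is the Legendre transform of the log-Laplace transform of $\gamma\Sigma^{-\theta}$.

For the optimal kernel write $B=Y-X$, $\rho=\nabla\ln q(Y)$, $\rho_c=\nabla\ln P_X(Y)$ and $\Gamma_x=\operatorname{Cov}(P_x)$. Define
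$$W=n-E|B|^2,\qquad J=E|\rho_c|^2-n,\qquad M=E|X-EX|^2,$$
$$K=E|\rho_c|^2-E\operatorname{tr}\Gamma_X^{-1},\qquad H_Y=2h(\gamma)-2h(Y),\qquad H_B=2h(\gamma)-2h(Y|X).$$
The Cramér-Rao inequality gives $K\ge0$. For general $Q$, all these quantities refer to $X/\sqrt Q$. By the definition of $G$ and the envelope theorem,
$$2G=W-\theta H_Y-(1-\theta)H_B,\qquad2\partial_\theta G=H_B-H_Y,\qquad2Q\,\partial_QG=-W.\tag{13}$$
Both $G$ and $I(X;Y)$ lie between $0$ and the logarithm of the support size, and $0\le W\le n$ by (10). These bounds are uniform in $p$.

We also need the operator
$$\mathcal LG=\frac12\sum_{i=1}^n\frac{d^2}{d\epsilon^2}G(p^{\epsilon,i})\Big|_{\epsilon=0},\qquad p_x^{\epsilon,i}=p_x\big(1+\epsilon(x-EX)_i\big).$$
By concavity, $\mathcal LG\le0$.

### 2) Comparison with a scalar model

The scalar analogue of $G$, for a Gaussian input of variance $\sigma$ and $Q=1$, is
$$g(\sigma,\theta)=\max_{s>0}\tfrac12\big[\theta\ln(1+\sigma/s)+\ln s+1-s\big].$$
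The maximizer satisfies $1-s=\theta\sigma/(\sigma+s)$. Equivalently, $\sigma=s(1-s)/(s-1+\theta)$ with $1-\theta<s<1$. Also $2\sigma\partial_\sigma g=1-s$.

Fix $0<w<m<1$, and set $\theta=w/m$, $v=1-w$ and $\beta=v/(1-\theta)$. At $s=v$ we have
$$\sigma=\frac{vm}{1-m},\qquad2g=w[\phi(m)-\phi(w)+1],\qquad2\sigma\partial_\sigma g=w.\tag{14}$$

Given a linear form $L(W,J,M)$, substitute $W=1-s$, $J=1/s-1$ and $M=\sigma(s)$. We write $L\simeq f$ if the result equals $f(s)+O((s-v)^2)$ near $s=v$. The functions $1-s$ and $1/s-1$ have nonzero Wronskian at $v$. Therefore
$$\text{a linear form }L(W,J)\text{ with }L\simeq0\text{ is identically zero.}\tag{15}$$

**Lemma 1.** There are linear forms $L_1,\dots,L_4$, depending only on $(w,m)$, such that for every $n$ and every finitely supported $X$:

- (a) $H_B\le L_1(W,J)-v^3K/128$, and $L_1\simeq-\ln s$.
- (b) $H_Y\le L_2(W,J)$, and $L_2\simeq-\ln(\sigma+s)$.
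- (c) $2\mathcal LG\le L_3(W,J,M)+(1-\theta)\beta^2K$, and $L_3\simeq-\sigma(1-s)$. The coefficient of $M$ in $L_3$ is $-\theta\beta(2-\beta)$.
- (d) $L_4(W,J,M)\ge0$, and $L_4\simeq0$. The coefficient of $M$ in $L_4$ is positive.

The proof is in Appendix B.

### 3) The path

Let $u=2P$ and $m_0=u/(1+u)$. For small $t_0\ge0$, put $z=1-t_0$ and define $w_0$ and $a$ by
$$2z(\phi(w_0)-1)=\phi(m_0)-1,\qquad w_0=\frac{au}{z+au}.\tag{16}$$
At $t_0=0$ this gives $a=a^*(P)$ and $w_0<m_0$. Using $w(1-w)\phi'(w)=1-(1-w)\phi(w)$, we find
$$\frac{d\ln a}{dt_0}=\frac1z\left[\frac{\phi(w_0)-1}{1-(1-w_0)\phi(w_0)}-1\right]>0,$$
because $(2-w)\phi(w)>2$. So it suffices to prove (6) for all small $t_0$, locally uniformly in $P$.

The path is parametrized by $w\in(0,w_0]$, and primes denote derivatives in $w$. Take $0<w_1<w_2<w_3<w_0$, to be fixed below independently of $t_0$. Define two continuous functions:

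- $t(w)$ equals $0$ up to $w_2$, is linear on $[w_2,w_3]$, and equals $t_0$ from $w_3$ on.
- $r(w)$ equals $t_0$ up to $w_1$, is linear on $[w_1,w_2]$, and equals $0$ from $w_2$ on.

Thus $t'\ge0$, $r'\le0$ and $tr=0$. Define $k(w)$ and $m(w)$ by
$$kw=m_0(1-t-r),\tag{17}$$
$$kw[\phi(m)-\phi(w)+1]+\ln(1+tu)+m_0r=m_0\big(z\phi(w_0)+t_0\big),\tag{18}$$
and set
$$\theta=\frac wm,\qquad Q=\frac u{1+tu}\cdot\frac{1-m}{m(1-w)}.$$
Substituting (16) gives the two ends of the path:
$$w=w_0:\quad m=zm_0,\quad k=\frac1\theta=\frac{zm_0}{w_0},\quad z^2Q=z+au;\tag{19}$$
$$w\to0:\quad m\to w_0,\quad k\theta\to\frac{zm_0}{w_0},\quad Q\to\frac za.\tag{20}$$

Let $c_Y=-(k\theta)'$ and $c_B=-(k-k\theta)'$. We claim that for small $t_0$ the path is well defined and
$$w<m<1,\qquad c_Y>0,\qquad c_B>0,\tag{21}$$
and that on $(w_2,w_3)$,
$$k\theta\beta(2-\beta)>1,\qquad t'kQ(1-\theta)\beta^2\le c_Bv^3/128.\tag{22}$$

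On any interval where $t$ and $r$ are constant, so are $kw$ and $\phi(m)-\phi(w)$. If the latter constant is positive, then $m>w$ and $m'=\phi'(w)/\phi'(m)\in(0,1)$. Hence $c_Y=kw\,m'/m^2$ and $c_B=kw(1/w^2-m'/m^2)$ are positive. By (19) and (20), this proves (21) on the whole path when $t_0=0$, and outside $[w_1,w_3]$ when $t_0$ is small.

When $t_0=0$, we have $k\theta\to m_0/w_0>1$ and $\beta\to1$ as $w\to0$. Fix $w_3$ so small that the first inequality in (22) holds on $(0,w_3]$, and then fix $w_1$ and $w_2$.

As $t_0\to0$, the path converges in $C^1$ on $[w_1,w_2]$ and on $[w_2,w_3]$ to the path with $t_0=0$, and $t'=O(t_0)$. This proves (21) and (22). All these choices are locally uniform in $P$.

### 4) Monotonicity

For a centered, finitely supported $X$, let
$$\mathcal F(w)=k\,G_t(X;\theta,Q)+I_X(t)+\frac{r}{2(1+u)}E|X|^2.$$
We show that $\mathcal F$ is nonincreasing.

The posterior probabilities given $V_t$ satisfy $dp_x=p_x(x-E[X|V_t])\cdot d\tilde{\mathsf B}_t$, where $\tilde{\mathsf B}$ is the innovation Brownian motion. In our normalization their generator is $Q\mathcal L$. Also $2\,dI_X/dt=Q\,EM$, by the I-MMSE identity [17]. Itô's formula and (13) give, for almost every $w$,
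$$2\mathcal F'=E\Big[c_YH_Y+c_BH_B+\Big(k'-\frac{kQ'}Q\Big)W+t'Q(2k\mathcal LG+M)+\frac{r'Q}{1+u}M\Big].\tag{23}$$
The quantities inside the expectation refer to the posterior law. In the last term we used that $t=0$ wherever $r'\ne0$. To justify taking expectations, stop the process inside compact subsets of the open simplex and pass to the limit. This is valid because $G$ and its derivatives in (13) are bounded, and $\mathcal LG$ has one sign. It also shows that $\mathcal F$ is locally absolutely continuous.

Apply Lemma 1(a)–(c) in (23). By (21) and (22), the total coefficient of $K$ is nonpositive. So the integrand is at most the linear form
$$L=c_YL_2+c_BL_1+\Big(k'-\frac{kQ'}Q\Big)W+t'Q(kL_3+M)+\frac{r'Q}{1+u}M.$$
By (22) and $r'\le0$, the coefficient of $M$ in $L$ is nonpositive.

Next consider the scalar counterpart of $\mathcal F$,
$$f(\tilde u,w)=k\,g\Big(\frac{\tilde u}{(1+t\tilde u)Q},\theta\Big)+\frac12\ln(1+t\tilde u)+\frac{r\tilde u}{2(1+u)}.$$
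The value $\tilde u=u$ corresponds to $s=v$. By (14), $2f(u,w)$ is the left side of (18), which is constant in $w$. By (14), (17) and $tr=0$,
$$2u\,\partial_{\tilde u}f(u,w)=\frac{kw+tu}{1+tu}+m_0r=m_0,$$
which is also constant. Hence $\partial_wf(\tilde u,w)=O((\tilde u-u)^2)$.

On the other hand, direct differentiation shows that $2\partial_wf$ is the integrand of (23) with
$$(H_Y,\ H_B,\ W,\ M,\ 2\mathcal LG)=\big(-\ln(\sigma+s),\ -\ln s,\ 1-s,\ \sigma,\ -\sigma(1-s)\big).$$
Since $\tilde u\mapsto s$ is a local diffeomorphism, Lemma 1 gives $L\simeq0$.

Choose $c\ge0$ so that $L+cL_4$ has no $M$ term. By (15), this form is zero. Thus $L=-cL_4\le0$, and $\mathcal F'\le0$.

### 5) The sum rate

Let $w\to0$, so that $t=0$ and $\theta\to0$. Since $G\ge0$, the divergence of the optimal kernel is at most $\theta H(X)$. By Pinsker's inequality and (20), each conditional law converges in total variation to $\mathcal N(x,(z/a)I)$. As $X$ has finite support, $I(X;Y)\to I_X(a/z)$. Using $G\le\theta I(X;Y)$ and monotonicity,
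$$\mathcal F(w_0)\le\frac{zm_0}{w_0}I_X(a/z)+\frac{t_0}{2(1+u)}E|X|^2.\tag{24}$$

Apply Proposition 1 with $t=t_0$ and the parameters (19). Its divergence term equals
$$\frac n2w_0(\phi(w_0)-1)+\frac{aE|X_2|^2}{2(z+au)}-I_{X_2}(a/z).$$
Together with (24), this gives
$$I(X_1;Y_1)\le\frac{zm_0}{w_0}\big[I_{X_1}(a/z)-I_{X_2}(a/z)\big]+\frac n2zm_0(\phi(w_0)-1)+\frac{t_0E|X_1|^2+zE|X_2|^2}{2(1+u)}.$$
Add the same inequality with the users exchanged. The mutual information terms on the right cancel, and (16) yields
$$I(X_1;Y_1)+I(X_2;Y_2)\le\frac n2\Big[\ln(1+u)+\frac{P_1+P_2-u}{1+u}\Big].$$
Fano's inequality gives (6). Orthogonal signaling attains it when $P_1=P_2=P$. ∎

## Appendix B: Proof of Lemma 1

We use the following published facts. Here $\mu=e^{-V}$ is a smooth probability density on $\mathbb R^n$, and $J(\mu)=\int|\nabla V|^2d\mu$.

- **(F1)** The Brenier map from $e^{-V_0}$ to $e^{-V_1}$ is $\sqrt{L_0/L_1}$-Lipschitz if $\nabla^2V_0\preceq L_0I$ and $\nabla^2V_1\succeq L_1I\succ0$ [18].
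- **(F2)** The Brenier map $F$ from $\mu$ to $\gamma$ satisfies $\int\|\nabla F\|_{HS}^2d\mu\le J(\mu)$ [19].
- **(F3)** If $\mu$ is centered and $\nabla^2V\succeq I$, there is a convex $\varphi$ such that $\nabla\varphi$ pushes the probability density $e^{-\varphi}$ to $\mu$ [20]. It satisfies $\nabla^2\varphi\preceq I$ ([21], [16, Cor. 2.4]). By regularity of Brenier maps [22], $\nabla\varphi$ is a $C^1$ diffeomorphism of $\mathbb R^n$.
- **(F4)** If $U\sim e^{-\varphi}$ with $\nabla^2\varphi\succ0$, then $E|U-EU|^2\le E\operatorname{tr}(\nabla^2\varphi(U))^{-1}$ [23].

We also use Hermite interpolation. Suppose $f$ is continuous on $[0,1]$, smooth on $(0,1]$, and $f(0)=f(1)=0$. The quadratic that agrees with $f$ at $1$, and to first order at $v$, has the form $\pi(s)=(1-s)(\alpha_1s+\alpha_2)$. For each $s\in[0,1]$ there is a $\zeta\in(0,1)$ with
$$\pi(s)-f(s)=\tfrac16f'''(\zeta)(s-v)^2(1-s).\tag{25}$$

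**Score identities and part (d).** Take $EX=0$. By (9),
$$\theta\rho+(1-\theta)\rho_c=\xi-B,\qquad\xi=(1-\theta)\vartheta_X-X.$$
We have $E[B|X]=E[\rho_c|X]=0$, $E[\rho_c|Y]=\rho$ and $E[\rho_c\cdot B]=E[\rho\cdot Y]=-n$. Taking inner products of the identity with $\rho_c$, $B$ and $X$, and then taking its squared norm, gives
$$E|\rho|^2=n-\frac{1-\theta}\theta J,\qquad E[\rho\cdot B]=\frac W\theta-n,\tag{26}$$
$$E[\xi\cdot X]=-W,\qquad E|\xi|^2=W-(1-\theta)J.\tag{27}$$

With $c=w/\sigma(v)$, set
$$L_4=E|\xi+cX|^2=(1-2c)W-(1-\theta)J+c^2M.$$
The scalar substitution turns $L_4$ into $\sigma\big((1-s)/\sigma-c\big)^2$, so $L_4\simeq0$. This proves (d).

**Part (a).** Apply (25) to $f(s)=-s\ln s$. Since $f'''\ge1$,
$$d(s):=\alpha_1(1-s)+\alpha_2(1/s-1)+\ln s\ \ge\ \frac{(s-v)^2(1-s)}{6s}\qquad(0<s\le1).$$
Also $\alpha_2=\pi(0)\ge v^2/6$, and $\alpha_1=-\pi''/2\ge1/2$ because $f''\le-1$. Set $L_1=\alpha_1W+\alpha_2J$, so that $L_1\simeq-\ln s$.

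It suffices to prove (a) for each fixed $x$. Let $\mu$ be the law of $B$ and $\Gamma$ its covariance. Write $B=T(Z)$, where $T$ is the Brenier map, and put $A=\nabla T(Z)$ and $S=A^2$. By (10) and (F1), $0\prec A\preceq I$. Change of variables gives $H_B=-E\ln\det S$. Therefore
$$L_1-H_B=\alpha_1\big(E\operatorname{tr}S-E|B|^2\big)+\alpha_2\big(J(\mu)-E\operatorname{tr}S^{-1}\big)+E\operatorname{tr}d(S).$$
The second bracket is nonnegative by (F2). Let $T_j$ be the degree $j$ Hermite component of $T$. The first bracket is $\sum_j(j-1)\|T_j\|^2$. This is at least $\mathcal V/2$, where $\mathcal V=E\|A-EA\|_{HS}^2=\sum_{j\ge2}j\|T_j\|^2$. Hence
$$L_1-H_B\ge\frac{\mathcal V}4+\frac{v^2}6\big(J(\mu)-E\operatorname{tr}S^{-1}\big)+E\operatorname{tr}d(S).\tag{28}$$

Let $\tilde S$ be obtained from $S$ by raising all eigenvalues below $v/2$ to $v/2$, and let $\bar S=E\tilde S$. We use three estimates.

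First, the Gaussian Poincaré inequality gives $\Gamma\preceq ES\preceq\bar S$, so $\operatorname{tr}\Gamma^{-1}\ge\operatorname{tr}\bar S^{-1}$.

Second, $1/s\le48\,d(s)/v^2$ for $s<v/2$, so $\operatorname{tr}(S^{-1}-\tilde S^{-1})\le48v^{-2}\operatorname{tr}d(S)$.

Third, $\tilde S$ is a $2$-Lipschitz spectral function of $A$, hence $2$-Lipschitz in Hilbert-Schmidt norm. Thus
$$E\operatorname{tr}\tilde S^{-1}-\operatorname{tr}\bar S^{-1}=E\operatorname{tr}\big[\bar S^{-1}(\tilde S-\bar S)\tilde S^{-1}(\tilde S-\bar S)\bar S^{-1}\big]\le(2/v)^3\cdot4\mathcal V.$$

Combining the three,
$$K\le\big(J(\mu)-E\operatorname{tr}S^{-1}\big)+48v^{-2}E\operatorname{tr}d(S)+32v^{-3}\mathcal V.$$
By (28), this is at most $128v^{-3}(L_1-H_B)$, which proves (a).

**Part (b).** For each $x$, apply (F3) to the law of $B$. Write $B=\nabla\varphi(U)$ and $\tau=\nabla^2\varphi(U)$, so that $0\prec\tau\preceq I$. Integration by parts in $U$ gives the Stein identity [16]
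$$E[B\cdot F(Y)]=E\operatorname{tr}(\tau\nabla F(Y))$$
for Lipschitz $F$. In particular, $E\operatorname{tr}(I-\tau)=W$.

Given $X=x$, the map $B\mapsto U$ has Jacobian $\tau^{-1}\succ0$, and $U$ is square integrable. Integrating by parts in $B$ with a cutoff gives $E\operatorname{tr}\tau^{-1}=-E[(U-EU)\cdot\rho_c]$. By Cauchy-Schwarz and (F4), $E\operatorname{tr}\tau^{-1}\le E|\rho_c|^2$. Averaging over $x$,
$$E\operatorname{tr}(\tau^{-1}-I)\le J.\tag{29}$$

Let $R=\sqrt{\sigma(v)+v}=\sqrt{(1-w)/(1-m)}>1$ and $b=(R-1)/w$. Define $\mathcal M(s)=R+b(v-s)$. Then $\mathcal M(1)=1$ and $\mathcal M\ge1$ on $[0,1]$.

Let $F$ be the Brenier map from $q$ to $\gamma$. It is Lipschitz by (10) and (F1), and $H_Y=2E\ln\det\nabla F(Y)$. We have
$$\ln\det\nabla F\le\operatorname{tr}(\mathcal M(\tau)\nabla F)-n-\ln\det\mathcal M(\tau).$$
Since $E\operatorname{div}F=-E[\rho\cdot F]=-E[\rho_c\cdot F]$, the Stein identity gives
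$$E\operatorname{tr}(\mathcal M(\tau)\nabla F)=E[F\cdot\Delta]\le\frac{n+E|\Delta|^2}2,\qquad\Delta=-R\rho-b(B+v\rho_c).$$
Therefore
$$H_Y\le E|\Delta|^2-n-2E\ln\det\mathcal M(\tau).\tag{30}$$

Expanding the square,
$$E|\Delta|^2=R^2E|\rho|^2+2Rb\big(E[\rho\cdot B]+vE|\rho|^2\big)+b^2\big(E|B|^2-2vn+v^2E|\rho_c|^2\big).$$
By (26), this is affine in $(W,J)$, with constant term $n(R-bw)^2=n$. So $E|\Delta|^2-n$ is a linear form in $(W,J)$. Under the scalar substitution with $n=1$, the quantities in (26) become $1/(\sigma+s)$ and $-s/(\sigma+s)$. Hence
$$E|\Delta|^2-n\simeq\frac{\mathcal M(s)^2}{\sigma+s}-1.$$

Now apply (25) to $f(s)=-2s\ln\mathcal M(s)$. Since $b>0$, we have $f'''>0$. Thus $-2\ln\mathcal M(s)\le\alpha_1(1-s)+\alpha_2(1/s-1)$ on $(0,1]$, with tangency at $v$ and with $\alpha_2=\pi(0)\ge0$. By (29) and (30),
$$H_Y\le L_2:=E|\Delta|^2-n+\alpha_1W+\alpha_2J.$$
The ratio $\mathcal M^2/(\sigma+s)$ equals $1$ at $s=v$. So
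$$L_2\simeq\frac{\mathcal M^2}{\sigma+s}-1-\ln\mathcal M^2=-\ln(\sigma+s)+O((s-v)^2),$$
which proves (b).

**Part (c).** Take $EX=0$ and a coordinate vector $e_i$. We bound $G(p^{\epsilon,i})$ by (11), with
$$\tilde q(y)=q(y+\epsilon\beta e_i)\,e^{\epsilon\beta y_i}/N_\epsilon,\qquad\ln N_\epsilon=\epsilon^2\beta^2\big(\tfrac12EY_i^2-1\big)+O(\epsilon^3),$$
where $N_\epsilon$ normalizes $\tilde q$. Translating $\mu$ in the definition of $\psi$ gives
$$\psi_{\tilde q}(x)=\psi_q(x+\epsilon\beta e_i)-\theta\epsilon\beta x_i+\theta\ln N_\epsilon.$$
By (12), $\nabla\psi_q(X)=-\xi$ and $\nabla^2\psi_q(X)=I-(1-\theta)\Gamma_X^{-1}$.

The bound (11) is an equality at $\epsilon=0$, so we may compare second derivatives there. Sum over $i$, and use (27) and $E|Y|^2=M+n-W$. This gives
$$2\mathcal LG\le\beta^2\big[\theta(M-W)-(1-\theta)J\big]+2\beta(W-\theta M)+(1-\theta)\beta^2K.$$
Let $L_3$ be the right side without its last term. Its coefficient of $M$ is $-\theta\beta(2-\beta)$. The scalar substitution turns $L_3$ into
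$$\theta(\sigma+s)\left[\beta\Big(1-\frac1{\sigma+s}\Big)-\frac\sigma{\sigma+s}\right]^2-\sigma(1-s).$$
Both terms in the square bracket equal $m$ at $s=v$. Hence $L_3\simeq-\sigma(1-s)$, which proves (c). ∎
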